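# A DIRECT PROOF OF THE MINIMAX RATE FOR KERNEL SOS TRANSPORT MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vacher, Muzellec, Bach, Vialard and Rudi (2024) showed that a kernel Sum-Of-Squares program estimates a smooth optimal transport map in polynomial time, at a rate that is minimax up to logarithms when the smoothness is high. Their analysis uses the semi-dual problem, a boundary layer, and two coupled inequalities solved in six cases. We give a proof that needs none of these. The error of the map is the gradient of the dual slack along the optimal plan, and the gradient of a sum of squares is controlled by its value through the Cauchy–Schwarz inequality. The rate then follows from one scalar inequality. The argument also improves the exponent at moderate smoothness, and it lowers the running time from $\tilde O(n^5)$ to $\tilde O(n^{17/4})$. For non-convex supports we make explicit a non-degeneracy condition that the original proof uses, and we show that the theorem fails without it.

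**Key words.** Optimal transport, sum of squares, kernel methods, sampling inequalities

**MSC codes.** 62G05, 49Q22

## 1. Introduction.

Let $\mu$ and $\nu$ be probability measures with densities on bounded domains $X,Y\subset\mathbb R^d$. The optimal transport (OT) map $T_0$ minimizes $\int|x-T(x)|^2d\mu$ among the maps $T$ that push $\mu$ onto $\nu$. By Brenier's theorem [5], $T_0=\nabla f_0$ and $T_0^{-1}=\nabla g_0$, where the *potentials* $(f_0,g_0)$ solve

$$\inf_{f,g}\ \langle f,\mu\rangle+\langle g,\nu\rangle\quad\text{s.t.}\quad f(x)+g(y)-x^\top y\ge0\ \text{ on }X\times Y. \tag{1.1}$$

We call the left-hand side of the constraint the *slack*. In statistics one only observes $n$ samples from each measure. The aim is an estimator of $T_0$ whose error in $L^2(\mu)$ benefits from smoothness, and whose running time is a power of $n$ that does not depend on $d$. Such an estimator was obtained in [18] by replacing the slack with a kernel Sum-Of-Squares (SoS). The objective of (1.1) is linear, so the curvature needed to control the minimizers was taken there from another formulation of OT. This paper answers the following question.

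*Can the rate of the estimator be read directly from its Sum-Of-Squares structure?*

**1.1. Related works.** Hütter and Rigollet [9] identified $n^{-\alpha/(\alpha+d/2-1)}$ as the minimax squared error, up to logarithms, for $C^\alpha$ maps in dimension $d\ge2$. Their upper bound rests on the quadratic growth of the *semi-dual* functional, obtained by taking for $g$ the Legendre transform of $f$. Plugin estimators reach the corresponding rates when the densities are smooth [13], and Balakrishnan and Manole [3] simplified their analysis. These results on smooth maps do not provide a running time with a dimension-free exponent.

Kernel SoS models were introduced in [14], applied to global optimization in [16], and used to estimate the OT cost in [19]; see [12] for a faster solver. We know of two analyses of the resulting maps. Muzellec et al. [15] treat hard constraints with a trace penalty, and bound the error in probability with a small loss in the exponent. Vacher et al. [18] treat the estimator studied here. For $\alpha>d+2$ they obtain, in time $\tilde O(n^5)$ and up to logarithms, the expected squared error

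$$n^{-\min\left(\frac{\alpha-1-d}{2d},\,\frac{\alpha}{\alpha+d/2-1}\right)\times\min\left(1,\,\frac{2}{1+3d/(2\alpha)}\right)}. \tag{1.2}$$

Both proofs use the semi-dual, and so must deal with estimated potentials that are not convex. The first interpolates them with the true ones. The second removes a boundary layer, whose width is then optimized. Both end with two coupled inequalities for the error and the norm of the estimator.

**1.2. Contributions.** We give a short proof of the main result of [18], in a stronger form.

THEOREM 1.1. *Let $d\ge2$, and let $\mu,\nu$ have densities bounded above and away from zero on two convex bodies. Suppose that $T_0$ is $C^\alpha$ for some $\alpha>d+2$, with an invertible Jacobian at every point of the support of $\mu$. Then an estimator $\hat T_n$ computable in time $\tilde O(n^{17/4})$ satisfies*

$$\mathbb E\|\hat T_n-T_0\|^2_{L^2(\mu)}=\tilde O\Big(n^{-\min\left(\frac{\alpha-1-d/2}{2d},\,\frac{\alpha}{\alpha+d/2-1}\right)}\Big),$$

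*where $\tilde O$ hides constants and powers of $\log n$.*

This implies (1.2). The formal version in [18, Theorem 3.6], which also assumes $d\ge2$, concerns specific parameters, Sobolev potentials, Lipschitz domains and both $T_0$ and $T_0^{-1}$. It is covered by Theorem 3.4 below, with one qualification. On non-convex domains the proof in [18] relies on a non-degeneracy condition that is not listed among its hypotheses. We state it as Assumption 2.3, and Appendix A.3 shows that the conclusion is false without it.

The idea of the proof is as follows. At a point $(x,y)$ with $y=T_0(x)$, the gradient of the slack is $(\nabla f(x)-T_0(x),\nabla g(y)-T_0^{-1}(y))$, which is the error to be bounded. The average of the slack over these points is the excess value in (1.1). If the slack is a sum of squares $\gamma=\sum_iw_i^2$, the two are linked by

$$|\nabla\gamma|^2=4\Big|\sum_iw_i\nabla w_i\Big|^2\le4\gamma\sum_i|\nabla w_i|^2. \tag{1.3}$$

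This is the elementary SoS form of Glaeser's inequality for non-negative functions [8]. It needs no convexity and holds up to the boundary, so it can replace the semi-dual altogether.

**1.3. Outline of the paper.** Section 2 recalls the estimator and states the assumptions. Section 3 proves the statistical rate, and Section 4 bounds the running time. The appendix reproves the SoS representation of [19] in the generality we need, treats Hölder potentials, and gives the counterexample. No result of [18] is used.

## 2. Preliminaries and background.

We observe independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$, with empirical measures $\hat\mu,\hat\nu$. We set

$$Z=X\times Y,\qquad z_l=(x_l,y_l),\qquad \pi=(\mathrm{id},T_0)_\#\mu,\qquad s=\alpha-1>d+1.$$

Throughout, $n$ is large enough, and the constants in $\lesssim$ depend only on $d,\alpha,\mu,\nu$.

**2.1. Kernel Sum-Of-Squares.** Write $\langle\xi\rangle^2=1+|\xi|^2$. For $\Omega\subset\mathbb R^D$, the Sobolev space $H^\sigma(\Omega)$ consists of the restrictions of functions of $H^\sigma(\mathbb R^D)$, with the least norm of an extension. Hölder spaces $C^\sigma(\Omega)$ are also defined by restriction. If $\sigma>D/2+j$, then $H^\sigma(\Omega)$ embeds in $C^j(\overline\Omega)$. If $\sigma>D/2$, its reproducing kernel is the Matérn kernel, a multiple of $\int e^{i\xi^\top(z-z')}\langle\xi\rangle^{-2\sigma}d\xi$. We scale the norms so that the kernels equal $1$ on the diagonal.

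Let $H=H^s(Z)$, with kernel $k$, and let $k_z=k(z,\cdot)$. Since $s>d+1$, the space $H$ embeds in $C^1(\overline Z)$. As in [14], a self-adjoint operator $A\succeq0$ on $H$ with finite Frobenius (Hilbert–Schmidt) norm defines the non-negative function

$$\gamma_A(z)=\langle k_z,Ak_z\rangle_H.$$

For $A=\sum_iw_i\otimes w_i$ this is $\sum_iw_i(z)^2$.

**2.2. Estimation of the transport map.** Let $\mathcal K$ be the cone of triples $p=(f,g,A)$ with $A\succeq0$ and

$$\|p\|^2:=\|f\|^2_{H^{\alpha+1}(X)}+\|g\|^2_{H^{\alpha+1}(Y)}+\|A\|_F^2<\infty.$$

The *residual* of $p$ is $\theta_p(x,y)=f(x)+g(y)-x^\top y-\gamma_A(x,y)$. Given $\lambda,\zeta>0$, the estimator of [18] is the minimizer $\hat p=(\hat f,\hat g,\hat A)$ over $\mathcal K$ of

$$F(p)=\langle f,\hat\mu\rangle+\langle g,\hat\nu\rangle+\lambda\|p\|^2+\zeta\sum_{l=1}^n\theta_p(z_l)^2. \tag{2.1}$$

It exists and is unique, because $F$ is continuous and strongly convex on a closed convex subset of a Hilbert space. The error of a triple is

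$$e(p):=\|\nabla f-T_0\|^2_{L^2(\mu)}+\|\nabla g-T_0^{-1}\|^2_{L^2(\nu)}=\int|\nabla\gamma_A+\nabla\theta_p|^2\,d\pi. \tag{2.2}$$

**2.3. Assumptions.**

*Assumption* 2.1. We have $d\ge2$. The sets $X,Y$ are bounded, open and connected, with Lipschitz boundaries. On them the densities of $\mu,\nu$ are bounded above and away from zero.

*Assumption* 2.2. For some real $\alpha>d+2$, we have $f_0\in\mathcal E^{\alpha+1}(X)$ and $g_0\in\mathcal E^{\alpha+1}(Y)$, where either $\mathcal E^\sigma=H^\sigma$ (Sobolev case) or $\mathcal E^\sigma=C^\sigma$ (Hölder case).

The Sobolev case is the setting of [18, Theorem 3.6]. The index is printed as $\alpha$ in Assumption 2.5 there, but the proofs use $\alpha+1$. The Hölder case adds something only for non-integer $\alpha$, where $C^\alpha\not\subset H^\alpha$.

The optimal slack $\Delta(x,y)=f_0(x)+g_0(y)-x^\top y$ is non-negative on $\overline Z$ and vanishes on the graph of $T_0:\overline X\to\overline Y$.

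*Assumption* 2.3. The function $\Delta$ has no other zero in $\overline Z$.

The next statement is essentially [19, Theorem 5], where the domains are convex. It is proved in Appendix A.1.

PROPOSITION 2.4. *Under Assumptions 2.1 and 2.2, Assumption 2.3 holds if and only if $\Delta=\sum_iw_i^2$ for finitely many $w_i\in\mathcal E^s(Z)$. It always holds when $X$ is convex.*

The proof in [18] starts from this representation of $\Delta$, quoted there as Theorem 2.3. Assumption 2.3 therefore excludes no case to which that proof applies.

## 3. Statistical rates.

Define $h$ by $h^d=(\log n)/\sqrt n$. This length is slightly larger than the gaps between the $z_l$. We consider all parameters such that

$$\max\big\{h^{s-d/2},\ n^{-\frac{\alpha}{\alpha+d/2-1}}\big\}\le\lambda\le1,\qquad\max\{1,\ h^d/\lambda\}\le\zeta\le n^2. \tag{3.1}$$

In particular $\lambda\ge1/n$. We bound in turn the term $\gamma_A$ in (2.2), the residual and the sampling noise.

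**3.1. The gradient of a Sum-Of-Squares.**

PROPOSITION 3.1. *For every $A\succeq0$ of finite Frobenius norm, $\|\gamma_A\|_H\lesssim\|A\|_F$, and $|\nabla\gamma_A|^2\lesssim\|A\|_F\,\gamma_A$ on $Z$.*

*Proof.* The first bound is a comparison of kernels as in [2]. One of $|\eta|$ and $|\xi-\eta|$ is at least $|\xi|/2$, and $s>d$, so

$$\int_{\mathbb R^{2d}}\langle\eta\rangle^{-2s}\langle\xi-\eta\rangle^{-2s}d\eta\lesssim\langle\xi\rangle^{-2s}.$$

Thus the Fourier transform of $k^2$ is at most a constant times that of $k$. For any finite family of points $a_i\in Z$ and reals $c_i$, it follows that

$$\Big|\sum_ic_i\gamma_A(a_i)\Big|^2\le\|A\|_F^2\sum_{i,j}c_ic_jk(a_i,a_j)^2\lesssim\|A\|_F^2\,\Big\|\sum_ic_ik_{a_i}\Big\|_H^2.$$

By the Riesz representation theorem, $\gamma_A\in H$ and $\|\gamma_A\|_H\lesssim\|A\|_F$.

For the second bound, let first $A=\sum_i\sigma_ie_i\otimes e_i$ have finite rank, with $(e_i)$ orthonormal. The functionals $w\mapsto\partial_jw(z)$ are uniformly bounded on $H$, so Bessel's inequality gives $\sum_i|\nabla e_i(z)|^2\lesssim1$. Now apply (1.3) with $w_i=\sqrt{\sigma_i}\,e_i$ and use $\sigma_i\le\|A\|_F$. A general $A$ is the Frobenius limit of its spectral truncations, and by the first bound the corresponding functions converge in $C^1(\overline Z)$. ∎

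**3.2. A sampling inequality along the plan.** The residual only has to be small on average under $\pi$. We follow the usual local proof of sampling inequalities [1, 11, 21] and integrate the local bound against $\pi$.

PROPOSITION 3.2. *There is an event $\mathcal D$ of probability at least $1-n^{-5}$ on which every $w\in H$ satisfies*

$$\int\big(w^2+h^2|\nabla w|^2\big)\,d\pi\lesssim h^{2s-d}\|w\|_H^2+h^d\sum_lw(z_l)^2.$$

*Proof.* Lipschitz domains have interior cones. Hence there is $c\in(0,1)$ such that, for all small $r$, each $z\in Z$ is within distance $r$ of a point $z'$ with $B(z',cr)\subset Z$.

Extend $w$ to $\mathbb R^{2d}$ with the same norm, and let $m=\lfloor s\rfloor$. Let $\rho$ be the density of the Sobolev seminorm of $w$: this is $|\nabla^mw|^2$ if $s=m$, and otherwise

$$\rho(z)=\int_{\mathbb R^{2d}}\frac{|\nabla^mw(z)-\nabla^mw(a)|^2}{|z-a|^{2d+2(s-m)}}\,da.$$

In both cases $\int\rho\lesssim\|w\|_H^2$. On the ball $B=B(0,2)$, the Bramble–Hilbert lemma [7] gives a polynomial $P$ of degree at most $m$ with $\|w-P\|^2_{H^s(B)}\lesssim\int_B\rho$. Since $H^s(B)$ embeds in $C^1(B)$, and all norms on these polynomials are equivalent, there is a constant $C_0\ge1$ such that

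$$\|w\|_{C^1(B)}\le C_0\Big(\int_B\rho\Big)^{1/2}+C_0\sup_{B(0,c)}|w|.$$

Let $\delta=1/(2C_0)$. If every point of $B(0,c)$ is within $\delta$ of a finite set $\Xi$, the supremum is at most $\max_{\Xi\cap B}|w|+\delta\|w\|_{C^1(B)}$. The last term is then absorbed by the left-hand side.

Let $\mathcal D$ be the event that every point of $Z$ is within $\delta h$ of some $z_l$. We can cover $Z$ by $O(h^{-2d})$ balls of radius $\delta h/2$ centered in $Z$. Each has $\mu\otimes\nu$-mass $\gtrsim h^{2d}=(\log n)^2/n$, so a union bound gives $\mathbb P(\mathcal D^c)\le n^{-5}$.

On $\mathcal D$, fix $z\in Z$, take $z'$ as above with $r=h$, and apply the estimate on $B$ to $w(z'+h\,\cdot)$. Since $z\in B(z',2h)\subset B(z,3h)$, we obtain

$$w(z)^2+h^2|\nabla w(z)|^2\lesssim h^{2s-2d}\int_{B(z,3h)}\rho\ +\sum_{l:\,z_l\in B(z,3h)}w(z_l)^2. \tag{3.2}$$

Every ball of radius $3h$ has $\pi$-mass $\lesssim h^d$, because the first marginal of $\pi$ has a bounded density. Integrating (3.2) against $\pi$ and using Fubini's theorem gives the claim. ∎

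**3.3. Localized concentration.** As in the analysis of kernel ridge regression [6], we measure the noise in a Hilbert norm that depends on $\lambda$. For $u\in H^{\alpha+1}(X)$ let

$$\|u\|_\lambda^2=\|\nabla u\|^2_{L^2(\mu)}+\lambda\|u\|^2_{H^{\alpha+1}(X)},$$

and define $\|v\|_\lambda$ on $Y$ in the same way with $\nu$. Put $\ell=\log n$ if $d=2$, and $\ell=1$ if $d\ge3$.

PROPOSITION 3.3. *Under (3.1), there is a random variable $W\ge0$ with $\mathbb EW^6\lesssim\ell^3$ such that, for all $u$ and $v$,*

$$|\langle u,\hat\mu-\mu\rangle|+|\langle v,\hat\nu-\nu\rangle|\le W\sqrt\lambda\,\big(\|u\|_\lambda+\|v\|_\lambda\big).$$

*Proof.* It suffices to treat $\mu$. A bounded Lipschitz domain has an extension operator that is bounded on both $H^1$ and $H^{\alpha+1}$ [17]. Let $U$ be the extension of $u-\langle u,\mu\rangle$. The Poincaré inequality and the lower bound on the density give

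$$\int\big(\langle\xi\rangle^2+\lambda\langle\xi\rangle^{2\alpha+2}\big)|\hat U(\xi)|^2d\xi\lesssim\|u\|_\lambda^2.$$

By Fourier inversion and Cauchy–Schwarz, for every $\lambda\in(0,1]$,

$$\sup_X|u-\langle u,\mu\rangle|^2\lesssim N(\lambda)\|u\|_\lambda^2,\qquad N(\lambda)=\int_{\mathbb R^d}\frac{d\xi}{\langle\xi\rangle^2+\lambda\langle\xi\rangle^{2\alpha+2}}. \tag{3.3}$$

Splitting at $|\xi|=\lambda^{-1/(2\alpha)}$ gives $N(\lambda)\lesssim\lambda^{-(d-2)/(2\alpha)}$ if $d\ge3$, and $N(\lambda)\lesssim1+\log(1/\lambda)$ if $d=2$. So (3.1) yields $N(\lambda)\lesssim n\lambda\ell$.

By (3.3), the functionals $\eta_l=\delta_{x_l}-\mu$ are independent centered vectors in the Hilbert space dual to $\|\cdot\|_\lambda$, with $\|\eta_l\|_*^2\lesssim n\lambda\ell$. Expand $\|\sum_l\eta_l\|_*^6$ into products of three inner products. A term in which some index occurs exactly once has mean zero, and there are $O(n^3)$ other terms. Therefore

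$$\mathbb E\|\hat\mu-\mu\|_*^6\lesssim n^{-6}\,n^3(n\lambda\ell)^3=(\lambda\ell)^3.$$

Take for $W$ the larger of $\|\hat\mu-\mu\|_*/\sqrt\lambda$ and its analogue for $\nu$. ∎

**3.4. Proof of the main result.**

THEOREM 3.4. *Under Assumptions 2.1–2.3, for all $\lambda,\zeta$ satisfying (3.1),*

$$\mathbb E\Big[\|\nabla\hat f-T_0\|^2_{L^2(\mu)}+\|\nabla\hat g-T_0^{-1}\|^2_{L^2(\nu)}\Big]\lesssim\lambda(\log n)^3.$$

*In the Sobolev case with $d\ge3$ the logarithm can be dropped. Condition (3.1) is satisfied by the parameters of [18],*

$$\lambda_n=n^{-\min\left(\frac{\alpha-1-d}{2d},\,\frac{\alpha}{\alpha+d/2-1}\right)},\qquad\zeta_n=\lambda_n^{-2}n^{-1/d}.$$

The bound (1.2) equals $\lambda_n$ raised to a power at most $1$, so it follows.

*Proof.* We use the basic inequality of penalized M-estimation [20], after gathering the non-negative parts of the objective in one quantity:

$$t(p)=1+\|p\|^2+\frac1\lambda\langle\gamma_A,\pi\rangle+\frac\zeta\lambda\sum_l\theta_p(z_l)^2.$$

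Since $\pi$ has marginals $\mu$ and $\nu$, we have $\langle f,\mu\rangle+\langle g,\nu\rangle=\langle\gamma_A+\theta_p+x^\top y,\pi\rangle$. Hence, up to an additive term that does not depend on $p$,

$$F(p)=\lambda t(p)+\langle\theta_p,\pi\rangle+\langle f,\hat\mu-\mu\rangle+\langle g,\hat\nu-\nu\rangle. \tag{3.4}$$

Steps 1 and 2 take place on the event $\mathcal D$.

*1) The quantity $t(p)$ controls the error.* Let $p\in\mathcal K$. Proposition 3.1 gives $\|\theta_p\|_H^2\lesssim1+\|p\|^2\le t(p)$, and by definition $\sum_l\theta_p(z_l)^2\le\lambda t(p)/\zeta$. We apply Proposition 3.2, then (3.1) together with $s-d/2\ge2$ and $d\ge2$:

$$\int\theta_p^2\,d\pi\lesssim\Big(h^{2s-d}+\frac{h^d\lambda}{\zeta}\Big)t(p)\le2\lambda^2t(p),$$

$$\int|\nabla\theta_p|^2d\pi\lesssim\Big(h^{2s-d-2}+\frac{h^{d-2}\lambda}{\zeta}\Big)t(p)\le2\lambda t(p).$$

By Proposition 3.1 again, $\int|\nabla\gamma_A|^2d\pi\lesssim\|A\|_F\langle\gamma_A,\pi\rangle\le\lambda t(p)^{3/2}$. In view of (2.2), every $p\in\mathcal K$ satisfies

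$$|\langle\theta_p,\pi\rangle|\lesssim\lambda t(p)^{1/2},\qquad e(p)\lesssim\lambda t(p)^{3/2}. \tag{3.5}$$

*2) The estimator nearly minimizes $t$.* Let $q=(f,g,A)\in\mathcal K$ and $M=\max\{t(\hat p),t(q)\}\ge1$. By the triangle inequality and (3.5),

$$\|\hat f-f\|_\lambda^2+\|\hat g-g\|_\lambda^2\lesssim e(\hat p)+e(q)+\lambda M\lesssim\lambda M^{3/2}.$$

Insert (3.4) into $F(\hat p)\le F(q)$, and use (3.5) and Proposition 3.3. After division by $\lambda$ we get $t(\hat p)\le t(q)+C(1+W)M^{3/4}$, and hence

$$M\le t(q)+C(1+W)M^{3/4}.$$

So either $M\le2t(q)$ or $M^{1/4}\le2C(1+W)$. In both cases

$$t(\hat p)\lesssim t(q)+W^4,\qquad\text{and by (3.5)}\qquad e(\hat p)\lesssim\lambda\big(t(q)^{3/2}+W^6\big). \tag{3.6}$$

*3) Conclusion.* In the Sobolev case take $q=(f_0,g_0,\sum_iw_i\otimes w_i)$, with the $w_i$ of Proposition 2.4. Then $\theta_q=0$ and $\langle\Delta,\pi\rangle=0$, so $t(q)=1+\|q\|^2\lesssim1$. In the Hölder case, smoothing the same triple gives $t(q)\lesssim(\log n)^2$ (Appendix A.2). Since $\mathbb EW^6\lesssim\ell^3$, (3.6) gives the required bound on $\mathbb E[e(\hat p)\mathbf 1_{\mathcal D}]$.

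For any sample, $\lambda\|\hat p\|^2-2\|\hat p\|\le F(\hat p)\le F(0)\lesssim n^3$, so $e(\hat p)\lesssim1+\|\hat p\|^2\lesssim n^4$. The event $\mathcal D^c$ thus contributes $O(1/n)=O(\lambda)$.

It remains to check (3.1) for $(\lambda_n,\zeta_n)$. The bounds on $\lambda_n$ hold because $h^{s-d/2}\le n^{-(s-d)/(2d)}$ for large $n$. Since $\alpha>d+2$, we have $1/n\le\lambda_n\le n^{-1/(2d)}$. This gives $1\le\zeta_n\le n^2$ and $\lambda_n\zeta_n\ge n^{-1/(2d)}\ge h^d$. ∎

## 4. Finite reformulation and associated complexity.

As in [18], a kernel evaluation counts as $O(1)$ operations and an $n\times n$ spectral decomposition as $O(n^3)$. That paper applies accelerated gradient descent to a dual problem. It is shorter to apply it to (2.1) itself.

PROPOSITION 4.1. *Under (3.1), a triple $\tilde p$ with $\|\tilde p-\hat p\|^2\le1/n$ can be computed in $O\big(n^3\sqrt{n\zeta/\lambda}\,\log n\big)$ operations.*

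*Proof.* We start with the representer argument of [14]. Project $f$ and $g$ onto the spans of the kernel sections at the $x_l$ and the $y_l$. Replace $A$ by $\Pi A\Pi$, where $\Pi$ projects onto the span of the $k_{z_l}$. This preserves positivity and all sampled values, and does not increase $\|p\|$. So we may restrict (2.1) to such triples.

Let $a_l,b_l,c_l\in\mathbb R^n$ be the columns of the square roots of the three Gram matrices, which are almost surely invertible. These unit vectors are the coordinates of the kernel sections in orthonormal bases of the three spans. In these bases we must minimize, over $u,v\in\mathbb R^n$ and $n\times n$ matrices $B\succeq0$,

$$\frac1n\sum_l(a_l^\top u+b_l^\top v)+\lambda\big(|u|^2+|v|^2+\|B\|_F^2\big)+\zeta\sum_l\big(a_l^\top u+b_l^\top v-c_l^\top Bc_l-x_l^\top y_l\big)^2.$$

The Hessian lies between $2\lambda$ and $2\lambda+6n\zeta$, so the condition number is at most $\kappa=1+3n\zeta/\lambda$. A gradient costs $O(n^3)$, and so does the projection onto $\{B\succeq0\}$. By strong convexity and [4, Theorem 10.42], the accelerated projected gradient iterates started at $0$ satisfy

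$$\lambda\|p_j-\hat p\|^2\le F(p_j)-F(\hat p)\le2(1-\kappa^{-1/2})^j\big(F(0)-F(\hat p)\big).$$

Since $F(0)\lesssim n^3$ and $F\ge-1/\lambda\ge-n$, it suffices to take $O(\sqrt\kappa\log n)$ steps. ∎

We have $e(\tilde p)\lesssim e(\hat p)+1/n$, so Theorem 3.4 also holds for $\tilde p$. Under (3.1) we always have $n\zeta/\lambda\le n^4$. In particular the parameters of [18] give the running time $\tilde O(n^5)$.

*Proof of Theorem 1.1.* Convex bodies have Lipschitz boundaries, so Assumption 2.1 holds. The convex function $f_0$ is $C^{\alpha+1}$ with an invertible Hessian. Hence $T_0$ is injective on $\overline X$, and $\nabla g_0=T_0^{-1}$ is $C^\alpha$ by the inverse function theorem. This is Assumption 2.2, and Assumption 2.3 follows from Proposition 2.4.

Take the smallest $\lambda$ allowed by (3.1) and $\zeta=\sqrt n\log n$, which is admissible because $\lambda\ge1/n$. Let $\hat T_n$ be the gradient of the first component of $\tilde p$. Theorem 3.4 gives the error bound. Since $n\zeta/\lambda\le n^{5/2}\log n$, Proposition 4.1 gives the running time. ∎

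## Appendix A. Additional results.

**A.1. Proof of Proposition 2.4.** We follow [19, Theorem 5] and add a partition of unity as in [16].

Suppose that $\Delta=\sum_iw_i^2$ with $w_i\in C^1(\overline Z)$. Then $\nabla_x\Delta=T_0(x)-y$ vanishes wherever $\Delta$ does, which is Assumption 2.3.

For the other claims, extend $f_0$ and $g_0$ to $\mathbb R^d$ with the same regularity. The Hessian of $f_0$ is positive semi-definite on $\overline X$, because each $x\in X$ minimizes $\Delta(\cdot,T_0(x))$. It is invertible there, because $\nabla g_0\circ\nabla f_0=\mathrm{id}$ on $X$. Put $x'=\nabla g_0(y)$. From $\Delta(x',y)=0$ and Taylor's formula, on $\overline Z$ we have

$$\Delta(x,y)=f_0(x)-f_0(x')-\nabla f_0(x')^\top(x-x')=(x-x')^\top Q(x,x')(x-x'),$$

$$Q(x,x')=\int_0^1(1-\tau)\,\nabla^2f_0\big(x'+\tau(x-x')\big)\,d\tau.$$

If $X$ is convex, then $Q\succ0$ on $\overline X\times\overline X$, and Assumption 2.3 holds.

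In general there is $r>0$ such that $Q\succ0$ whenever $x'\in\overline X$ and $|x-x'|\le2r$. Choose smooth $\varphi,\psi$ on $\mathbb R^d$ with $\varphi^2+\psi^2=1$, such that $\psi=0$ near $0$ and $\varphi=0$ outside $B(0,r)$. Then $\Delta=\sum_{i=1}^{d+1}w_i^2$ with

$$(w_1,\dots,w_d)=\varphi(x-x')\,Q(x,x')^{1/2}(x-x'),\qquad w_{d+1}=\psi(x-x')\sqrt{\Delta(x,y)}.$$

Under Assumption 2.3, both square roots are only taken where their arguments are uniformly positive.

The function $Q$ is locally of class $\mathcal E^s$, because the linear maps $(x,x')\mapsto(x'+\tau(x-x'),\,x-x')$ are invertible uniformly in $\tau\in[0,1]$. For $s>d+1$, the functions locally of class $\mathcal E^s$ on $\mathbb R^{2d}$ form an algebra. This algebra is stable under composition on the left with smooth maps, and on the right with local diffeomorphisms of class $\mathcal E^s$ (see [10] for the Sobolev case). The map $(x,y)\mapsto(x,x')$ is such a local diffeomorphism near $\overline Z$. Hence $w_i\in\mathcal E^s(Z)$. ∎

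**A.2. The comparison triple in the Hölder case.** Let $\phi\in C^\sigma$ have compact support, with $\sigma>3$. Its finite differences of high order and step $r$ are $O(r^\sigma)$ in both $L^2$ and $L^\infty$. Its $j$-th Littlewood–Paley block is therefore $O(2^{-j\sigma})$ in both norms. The sum $\phi^{(n)}$ of the blocks with $j\le\log_2n$ thus satisfies

$$\|\phi^{(n)}\|^2_{H^\sigma}=O(\log n),\qquad\|\phi^{(n)}-\phi\|_\infty=O(n^{-3}).$$

Apply this to compactly supported extensions of $f_0,g_0$ and the $w_i$, and set $q=(f_0^{(n)},g_0^{(n)},A)$ with $A=\sum_iw_i^{(n)}\otimes w_i^{(n)}$. Then $\|q\|^2\lesssim(\log n)^2$, and both $\theta_q$ and $\gamma_A-\Delta$ are $O(n^{-3})$ on $Z$. With $\lambda\ge1/n$ and $\zeta\le n^2$, this gives $t(q)\lesssim(\log n)^2$ for every sample. ∎

**A.3. Assumption 2.3 cannot be removed.** This paragraph plays no part in the proofs above.

PROPOSITION A.1. *Let $d=2$ and $\alpha=21$, so that $\lambda_n=1/n$ and $\zeta_n=n^{3/2}$. There are measures satisfying Assumptions 2.1 and 2.2, with smooth densities and potentials, for which $e(\hat p)>n^{-1/20}$ with probability tending to $1$.*

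For these values of $d$ and $\alpha$, the bound (1.2) would be $1/n$.

*Proof.* *1) The example.* Let $\mu$ be uniform on the slit annulus

$$X=\{1<|x|<2\}\setminus\big((0,\infty)\times[-a,a]\big),$$

where $a>0$ is small and fixed. Let $\chi$ be a smooth function of the polar angle in $(0,2\pi)$, equal to $0$ up to $\pi/2$ and to $1$ from $3\pi/2$ on. Set $f_0=|x|^2/2-2a^2\chi$ and $\nu=(\nabla f_0)_\#\mu$. The field $\nabla\chi$ extends smoothly across the slit, so for small $a$ the map $\nabla f_0$ is the restriction of a diffeomorphism of the plane. For $y=\nabla f_0(x')$ put $g_0(y)=y^\top x'-f_0(x')$. Then

$$\Delta(x,y)=\tfrac12|x-x'|^2-2a^2\big[\chi(x)-\chi(x')-\nabla\chi(x')^\top(x-x')\big].$$

Call $(x,x')$ *crossing* if both points lie in the closed right half-plane, with $\chi(x)=1$ and $\chi(x')=0$. For such pairs $\Delta=\frac12|x-x'|^2-2a^2\ge0$. For the other pairs in that half-plane the bracket is at most $0$. If one point lies in the left half-plane, the bracket is $O(|x-x'|^2)$ uniformly in $a$. So $\Delta\ge|x-x'|^2/4$ for all non-crossing pairs, and $(f_0,g_0)$ is optimal. However, for small $\tau\ge0$,

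$$\Delta(z(\tau))=2a\tau+\tau^2/2,\qquad z(\tau)=\big((\tfrac32,-a-\tau),(\tfrac32,a)\big)\in\overline Z, \tag{A.1}$$

so $\Delta$ has a zero off the graph.

*2) A bound on $t(\hat p)$.* For small $\epsilon>0$ let $f=f_0+\epsilon\chi$ and $g(y)=g_0(y)-\epsilon\chi(x')+C\epsilon^2$, and let $G$ be their slack. For a large constant $C$, we have $G\ge\epsilon$ on crossing pairs and $G\ge|x-x'|^2/8+\epsilon^2$ on the others. Also $|\nabla G|\lesssim|x-x'|+\epsilon$, and the higher derivatives of $G$ are bounded. Hence $|\nabla^jG|\lesssim\epsilon^{-j}G$ for $j\le s=20$, and the chain rule gives $\|\sqrt G\|_H\lesssim\epsilon^{-20}$.

The triple $q=(f,g,\sqrt G\otimes\sqrt G)$ has $\theta_q=0$ and $t(q)\lesssim\epsilon^{-80}+n\epsilon^2$. Take $\epsilon=n^{-1/82}$. The proof of (3.6) did not use Assumption 2.3. Therefore $t(\hat p)\lesssim n^{40/41}$ on the event $\mathcal D\cap\{W\le n^{1/8}\}$, whose probability tends to $1$.

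*3) A contradiction.* Suppose that, for infinitely many $n$, some sample in this event has $e(\hat p)\le n^{-1/20}$. Let $L=n^{-1/60}$, $u=\hat f-f_0$ and $v=\hat g-g_0$. By (3.2), $\sup|\theta_{\hat p}|=o(L)$. By (3.3) with $n^{-2}$ in place of $\lambda$, the functions $u$ and $v$ are uniformly within $O(n^{-1/40}\sqrt{\log n})=o(L)$ of their means. These means add up to $\langle\gamma_{\hat A}+\theta_{\hat p},\pi\rangle=O(n^{-1/41})+o(L)=o(L)$. Consequently $\gamma_{\hat A}=\Delta+o(L)$ uniformly on $\overline Z$.

Now $\gamma_{\hat A}(z(\tau))=\|\omega(\tau)\|_H^2$ with $\omega(\tau)=\hat A^{1/2}k_{z(\tau)}$. The map $z\mapsto k_z$ is $C^{17}$ because $s>17+d$, and $\hat A^{1/2}$ has operator norm $O(n^{1/4})$. So on $[0,L]$ the curve $\omega$ is within $O(n^{1/4}L^{17})=O(L^2)$ of its Taylor polynomial $P$ of degree $16$.

By (A.1), the real polynomials $\tau\mapsto\|P(L\tau)\|_H^2/L$ converge to $2a\tau$ on $[0,1]$. Their degrees are bounded, so they also converge at $\tau=-1$, to $-2a$. This is impossible, since they are non-negative on $\mathbb R$. ∎
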